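# Which polyhedra are immobile index sets? A realization criterion for $K$-semidefinite problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For a feasible $K$-semidefinite problem with a polyhedral convex cone $K\subset\mathbb R^p$, the normalized immobile indices are known to form a finite union of polytopes. We determine which unions arise when $p$ is fixed and $K$ varies, by describing exactly their images under an injective linear projection. Up to a piecewise linear (PL) homeomorphism, a compact polyhedron of dimension $d$ that PL embeds in the $e$-sphere arises for $p=d+e+2$. For the least such $e$, no smaller $p$ is possible if the polyhedron has more than one point, has no boundary points, and is not a suspension. In particular, the graphs arising for $p=5$ are exactly the planar ones, and $3d+3$ is the least $p$ for which all $d$-dimensional compact polyhedra arise. The results also apply to solution sets of quadratic programs over polytopes.

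**Keywords** Set-semidefinite optimization, immobile indices, zeros of quadratic forms, quadratic programming, piecewise linear isometry

**AMS subject classifications** 90C34, 90C20, 52B70, 57Q35

## 1. Introduction

Set-semidefinite optimization deals with constraints requiring a quadratic form to be nonnegative on a cone $K\subset\mathbb R^p$. It includes semidefinite programming ($K=\mathbb R^p$) and copositive programming ($K=\mathbb R^p_+$). In these problems, a failure of the Slater condition is recorded by the *immobile indices*, the vectors of $K$ at which the constraint is active for every feasible solution.

For a polyhedral convex cone $K$, Kostyukova and Tchemisova [4, Lemma 3] proved that the normalized immobile indices form a finite union of polytopes. Their optimality criterion and their strong dual problem both rest on this fact. In semidefinite programming, this set is a sphere or is empty. A general polyhedral cone can have arbitrarily many facets, and it is not clear how complicated the set can become while the order $p$ of the matrices stays fixed.

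The aim of this paper is to answer the converse question: *which finite unions of polytopes are immobile index sets in $\mathbb R^p$?* The immobile indices are the zeros in $K$ of a single quadratic form. If this form is nonsingular, the number of its positive eigenvalues bounds the dimension of the set, and the number of its negative eigenvalues bounds the dimension of a sphere in which the set embeds. We show that there is no other restriction, and we give the corresponding criterion for singular forms.

Section 2 fixes the notation. In section 3, we state the two main theorems and compare them with earlier work. Section 4 constructs the folding maps used in section 5 to prove the theorems. Section 6 treats graphs, manifolds and quadratic programs, and section 7 concludes.

## 2. Problem statement and basic notation

Let $\mathcal S(p)$ be the space of symmetric $p\times p$ matrices, and let $|\cdot|$ be the Euclidean norm. For a polyhedral convex cone $K\subset\mathbb R^p$, put
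$$\mathcal C^K:=\{D\in\mathcal S(p):\ t^\top Dt\ge0\ \ \forall t\in K\}.$$
As in [4], consider the problem
$$\text{minimize } c(x)\quad\text{subject to } x\in\mathbb R^n,\ \ \mathcal A(x)\in\mathcal C^K, \tag{1}$$
where $c$ is convex and $\mathcal A:\mathbb R^n\to\mathcal S(p)$ is affine. Its feasible set $X$ is always assumed to be nonempty.

### 2.1. Fans and polyhedra

A convex cone is *pointed* if it contains no line. A *fan* $\Sigma$ is a finite nonempty family of polyhedral convex cones, closed under taking faces, in which any two cones meet in a common face. We write $|\Sigma|$ for the union of its cones and $\dim\Sigma$ for their largest dimension. A fan is pointed if its cones are pointed. The *carrier* of $w\in|\Sigma|$ is the smallest cone containing $w$. The point $w$ lies in the relative interior (ri) of its carrier.

We will use the following fact several times.

**(F)** Given finitely many polyhedral convex cones in $\mathbb R^m$, there is a pointed fan $\Delta$ with $|\Delta|=\mathbb R^m$ such that each given cone is a union of cones of $\Delta$.

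Indeed, it suffices to cut $\mathbb R^m$ by the coordinate hyperplanes and the hyperplanes defining the given cones.

A map is *conewise linear* if its domain is a finite union of polyhedral convex cones on each of which it agrees with a linear map. Such maps are continuous and are closed under composition.

A *compact polyhedron* is a finite union of polytopes, and $\cong$ denotes PL homeomorphism (see [12]). For a finite union $Z$ of polyhedral convex cones, put
$$\operatorname{lk}Z:=\{t\in Z:\ \|t\|_\infty=1\},\qquad \mathbb S^e:=\operatorname{lk}\mathbb R^{e+1}.$$
If a linear map $L$ is injective on $Z$, then
$$\operatorname{lk}Z\cong\operatorname{lk}L(Z). \tag{2}$$
To see this, triangulate $Z$ by simplicial cones on which $\|t\|_\infty$ and $\|Lt\|_\infty$ are linear. Both sides then realize the same simplicial complex.

For a nonempty compact polyhedron $P$, let $e(P)$ be the least $e$ such that $P$ PL embeds in $\mathbb S^e$. A *boundary point* of $P$ is a point having an open neighborhood homeomorphic to a closed half-space of positive dimension, with the point on the bounding hyperplane. For example, the boundary points of a graph are its vertices of degree one. We call $P$ a *suspension* if it is PL homeomorphic to the join of $\mathbb S^0$ with a possibly empty compact polyhedron.

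### 2.2. Immobile indices as zeros of one form

The normalized immobile index set of problem (1) is
$$T_{im}:=\{t\in K:\ \|t\|_\infty=1,\ \ t^\top\mathcal A(x)t=0\ \ \forall x\in X\}.$$
We say that $P$ *occurs in* $\mathbb R^p$ if $P\cong T_{im}$ for some problem (1) with a polyhedral convex cone $K\subset\mathbb R^p$. For $D\in\mathcal C^K$, put
$$Z(K,D):=\{t\in K:\ t^\top Dt=0\}.$$

**Lemma 1**
For a given $K$, the sets $T_{im}$ are exactly the sets $\operatorname{lk}Z(K,D)$ with $D\in\mathcal C^K$. Each $Z(K,D)$ is a finite union of polyhedral convex cones.

*Proof.* An affine function that is nonnegative on $X$ and vanishes at $\bar x\in\operatorname{ri}X$ vanishes on $X$. Hence $T_{im}=\operatorname{lk}Z(K,\mathcal A(\bar x))$. Conversely, given $D\in\mathcal C^K$, take $n=1$ and $\mathcal A(x)=xD$.

The last statement is [4, Lemma 3], and it can be checked as follows. A zero in the relative interior of a face $\Gamma$ of $K$ minimizes the form on $\Gamma$. Therefore $Z(K,D)$ is the union, over all faces $\Gamma$, of the cones $\{t\in\Gamma: Dt\perp\Gamma\}$. □

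## 3. Realization criteria

Let $D$ have $r$ positive, $s$ negative and $k$ zero eigenvalues. After a linear change of the index variable, which is harmless by (2), we have
$$t=(u,w,z)\in\mathbb R^r\times\mathbb R^s\times\mathbb R^k,\qquad t^\top Dt=|u|^2-|w|^2. \tag{3}$$
Put $\operatorname{pr}(u,w,z):=(w,z)$.

We say that a set $C\subset\mathbb R^s\times\mathbb R^k$ is *fibered* over a pointed fan $\Sigma$ in $\mathbb R^s$ if $C\subset|\Sigma|\times\mathbb R^k$ and, for each $\sigma\in\Sigma$, the set
$$C_\sigma:=C\cap(\sigma\times\mathbb R^k)$$
is a polyhedral convex cone that projects onto $\sigma$. We write $C_0$ for $C_{\{0\}}$. For $k=0$, the condition simply says that $C=|\Sigma|$.

**Theorem 1**
Let $D$ be given by (3).

(a) If $K$ is a polyhedral convex cone with $D\in\mathcal C^K$, then $\operatorname{pr}$ is injective on $Z(K,D)$, and $\operatorname{pr}Z(K,D)$ is fibered over a pointed fan of dimension at most $r$.

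(b) If $C\subset\mathbb R^s\times\mathbb R^k$ is fibered over a pointed fan of dimension at most $r$, then $C=\operatorname{pr}Z(K,D)$ for a polyhedral convex cone $K$ with $D\in\mathcal C^K$. If $C_0$ is pointed, $K$ can be chosen pointed.

Thus, for a nonsingular form, *every* finite union of polyhedral convex cones of dimension at most $r$ in $\mathbb R^s$ is the one-to-one projection of a zero set. The topological counterpart is as follows.

**Theorem 2**
Let $P$ be a nonempty compact polyhedron, and put $\nu(P):=\dim P+e(P)+2$.

(a) There exist a polyhedral convex cone $K\subset\mathbb R^{r+s}$ and a nonsingular $D\in\mathcal C^K$, with $r$ positive and $s$ negative eigenvalues, such that $\operatorname{lk}Z(K,D)\cong P$, iff
$$r\ge\dim P+1\quad\text{and}\quad s\ge e(P)+1 .$$
The cone can be chosen pointed. In particular, $P$ occurs in $\mathbb R^p$ with a pointed cone for every $p\ge\nu(P)$.

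(b) Suppose that $P$ has more than one point and has no boundary points. If $P$ occurs in $\mathbb R^p$, and either the cone $K$ is pointed or $P$ is not a suspension, then $p\ge\nu(P)$.

(c) For $p\ge2$, the homotopy types of the nonempty sets $T_{im}$ with pointed polyhedral convex cones $K\subset\mathbb R^p$ are exactly those of the nonempty compact polyhedra $P'$ with $\nu(P')\le p$.

Parts (b) and (c) allow singular forms. Both theorems are proved in section 5.

**Remark 1**
Restrictions are needed in (b). With $D=0$, the cones $\mathbb R^{d+1}_+$ and $\mathbb R^{d+1}$ give a $d$-ball and a $d$-sphere, whereas $\nu=2d+2$ for both.

**Remark 2**
The summand $\dim P$ in $\nu(P)$ is due to the polyhedrality of $K$. Let $\Lambda$ be any nonempty closed subset of the Euclidean unit sphere in $\mathbb R^{e+1}$. The form $u^2-|w|^2$ is nonnegative on the convex cone in $\mathbb R^{e+2}$ generated by $\{1\}\times\Lambda$, and its normalized zero set there is homeomorphic to $\Lambda$.

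Let us compare these statements with earlier work. For $K=\mathbb R^p_+$, the minimal zeros were studied by Hildebrand [3], and the whole zero set was described in [5] through the maximal cliques of a graph. It is elementary that every $P$ occurs in *some* dimension. Take a barycentric subdivision of $P$ with $N$ vertices, let $K=\mathbb R^N_+$, and let $D$ be the adjacency matrix of the complement of its edge graph. Here the order $N$ grows with the triangulation, while $\nu(P)\le3\dim P+3$. We know of no earlier realization criterion in a fixed dimension.

The necessity in Theorem 1 is the easy direction. It uses the fact that $u$ is a 1-Lipschitz function of $w$ on the zero set. This device is familiar from Minty's parametrization of monotone sets [10] and from the study of non-negative spheres in pseudo-hyperbolic geometry [13].

For the sufficiency, we have to fold $|\Sigma|$ into $\mathbb R^r$. Zalgaller [15], Krat [6] and Akopyan [1] proved that polyhedral spaces admit piecewise isometric maps into a model space of the same dimension (see also [9, 11]). Their theorems concern the intrinsic metric, and such maps may increase distances measured in the ambient space. We need a map that increases none of these distances and strictly decreases them for points not lying in a common cone. The construction by Voronoi cells in Lemma 3 is borrowed from these works. We carry it out for all skeleta simultaneously, so that it can be applied to the whole ambient space, and we obtain strictness by a separate step.

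## 4. Foldings of polyhedral fans

### 4.1. Admissible sets

A *metric* on a fan $\Sigma$ is a function $Q:|\Sigma|\to\mathbb R$ that agrees on each $\sigma\in\Sigma$ with a positive definite quadratic form on $\operatorname{span}\sigma$. The associated scalar products agree on the spans of common faces, and we denote all of them by $\langle\cdot,\cdot\rangle$. The set $S:=\{w\in|\Sigma|:Q(w)=1\}$ is compact.

A finite set $Y\subset S$ is *admissible* if, for every $\sigma\in\Sigma$ and every face $\tau$ of $\sigma$,
$$\forall w\in\tau\cap S\quad\forall y\in(Y\cap\sigma)\setminus\tau\quad\exists y'\in Y\cap\tau:\quad\langle w,y'\rangle>\langle w,y\rangle. \tag{4}$$
In other words, the points of $Y\cap\sigma$ nearest to a point of a face belong to that face.

**Lemma 2**
Let $\Sigma$ be a fan with a metric, not necessarily pointed. Every finite set $E\subset S$ is contained in an admissible set.

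*Proof.* We use induction on $\dim\Sigma$. If $\dim\Sigma=0$, then $S=\emptyset$ and there is nothing to prove.

*Step 1: polar coordinates.* Fix $v\in S$ and denote by a bar the image modulo $\mathbb Rv$. If $v\in\sigma$, then $\sigma+\mathbb Rv$ coincides with $\sigma$ near $v$, and its faces are the cones $\tau+\mathbb Rv$ for the faces $\tau\ni v$ of $\sigma$. If also $v\in\sigma'$, then
$$(\sigma+\mathbb Rv)\cap(\sigma'+\mathbb Rv)=(\sigma\cap\sigma')+\mathbb Rv.$$
Hence $\Sigma_v:=\{\bar\sigma: v\in\sigma\in\Sigma\}$ is a fan of smaller dimension.

Each $a\in\bar\sigma$ has a unique representative $\hat a\in\operatorname{span}\sigma$ orthogonal to $v$. Passing to $\sigma\cap\sigma'$ shows that $\hat a$ does not depend on $\sigma$. Thus $a\mapsto\langle\hat a,\hat a\rangle$ is a metric on $\Sigma_v$. Let $S_v$ be its set of unit vectors, and put
$$y_v(\theta,a):=(\cos\theta)\,v+(\sin\theta)\,\hat a,\qquad a\in S_v.$$
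Choose $\theta_v\in(0,\pi/2)$ so small that:

- $y_v(\theta,a)\in\sigma$ whenever $v\in\sigma$, $a\in\bar\sigma\cap S_v$ and $0\le\theta\le\theta_v$;
- the set $N_v:=\{v\}\cup\{y_v(\theta,a):0<\theta\le\theta_v,\ a\in S_v\}$ meets only cones containing $v$.

The set $N_v$ is a compact neighborhood of $v$ in $S$.

*Step 2: construction.* Cover $S$ by sets $N_v$ with $v$ in a finite set $\mathcal V$. By compactness, there is $\delta\in(0,1)$ such that, for all $v\in\mathcal V$, all $\sigma\in\Sigma$ and all faces $\tau$ of $\sigma$ with $v\notin\tau$,
$$\langle w,y\rangle\le1-\delta\qquad\forall w\in\tau\cap S,\ \ \forall y\in N_v\cap\sigma. \tag{5}$$
Enlarge $E$, keeping it finite, so that
$$\forall\tau\in\Sigma\quad\forall w\in\tau\cap S\quad\exists y'\in E\cap\tau:\quad\langle w,y'\rangle>1-\delta. \tag{6}$$

For each $y_0\in E$, choose $v\in\mathcal V$ with $y_0\in N_v$. If $y_0=v$, put $Y(y_0):=\{v\}$. Otherwise $y_0=y_v(\theta,a_0)$ with $0<\theta\le\theta_v$. By induction, $a_0$ belongs to an admissible set $Y'\subset S_v$, and we put
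$$Y(y_0):=\{v\}\cup\{y_v(\theta,a):a\in Y'\}.$$
In both cases $y_0\in Y(y_0)\subset N_v$. Let $Y$ be the union of the sets $Y(y_0)$, $y_0\in E$.

*Step 3: verification.* Take $\sigma,\tau,w,y$ as in (4). Let $y\in Y(y_0)$, and let $v$ be the point chosen for $y_0$. If $\langle w,y\rangle\le1-\delta$, then (6) supplies $y'$.

Suppose that $\langle w,y\rangle>1-\delta$. Then $v\in\tau$ by (5). Hence $y\ne v$, and $y=y_v(\theta,a)$ with $a\in Y'$. We have $a\in\bar\sigma$ because $y\in\sigma$, and $a\notin\bar\tau$ because $y\notin\tau$. Moreover,
$$\langle w,y\rangle=\cos\theta\,\langle w,v\rangle+\sin\theta\,\langle\bar w,a\rangle .$$
If $\bar w\neq0$, admissibility of $Y'$ gives $a'\in Y'\cap\bar\tau$ with $\langle\bar w,a'\rangle>\langle\bar w,a\rangle$, and we take $y':=y_v(\theta,a')$. If $\bar w=0$, then $w=\pm v$. Since $\langle w,y\rangle>0$, we have $w=v$, and we take $y':=v$. □

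### 4.2. A triangular decomposition of a metric

The next lemma can be viewed as a conewise linear Cholesky factorization.

**Lemma 3**
Let $Q$ be a metric on a pointed fan $\Sigma$. There are conewise linear functions $F_1,F_2,\dots$ on $|\Sigma|$ such that $F_1(w)>0$ for $w\ne0$, and
$$Q=\sum_{i\ge1}F_i^2,\qquad F_i=0\ \text{ on every }\sigma\in\Sigma\text{ with }\dim\sigma<i. \tag{7}$$

*Proof.* We use induction on $\dim\Sigma$, the case of dimension zero being trivial. By Lemma 2, there is an admissible set $Y$ containing the unit vectors of all rays of $\Sigma$.

*Step 1: the first function.* For $w\in\sigma\setminus\{0\}$, put
$$g(w):=\max_{y\in Y\cap\sigma}\langle w,y\rangle,$$
and let $M(w)$ be the set of maximizers. Put $g(0):=0$. By (4),
$$M(w)\ \text{ is contained in the carrier of } w. \tag{8}$$
Hence $g(w)$ and $M(w)$ do not depend on $\sigma$, and $g$ is conewise linear. A nonzero $w\in\sigma$ is a nonnegative combination of vectors of $Y\cap\sigma$, and $\langle w,w\rangle>0$. Therefore $g(w)>0$.

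*Step 2: the walls.* For $\sigma\in\Sigma$ and $\emptyset\ne M\subset Y\cap\sigma$, consider the polyhedral convex cone
$$V(\sigma,M):=\{w\in\sigma:\ \langle w,y\rangle=g(w)\ \ \forall y\in M\}.$$
By (8), its nonzero faces are of the same form, with $\sigma$ replaced by a face and $M$ by a superset. A nonzero intersection $V(\sigma,M)\cap V(\sigma',M')$ is the common face $V(\sigma\cap\sigma',M\cup M')$. Consequently, the cones for which $M$ has at least two elements form, together with $\{0\}$, a pointed fan $\Sigma'$. Put $W:=|\Sigma'|$.

If $y,y'\in M$ are distinct, then $V(\sigma,M)$ lies in the hyperplane $(y-y')^\perp$ of $\operatorname{span}\sigma$. Hence
$$\dim V(\sigma,M)\le\dim\sigma-1. \tag{9}$$
This hyperplane does not contain $y$, so the form $\langle w,w\rangle-\langle w,y\rangle^2$ is positive definite on it. Thus $Q':=Q-g^2$ is a metric on $\Sigma'$.

*Step 3: retraction onto the walls.* For $w\in V:=V(\sigma,\{y\})$, put
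$$\lambda(w):=\max\{\lambda\ge0:\ w-\lambda y\in V\},\qquad\pi(w):=w-\lambda(w)y.$$
The cone $V$ is pointed and contains $y$. Hence $\lambda$ is the minimum of finitely many linear functions, and $\pi$ is conewise linear on $V$.

We claim that $\pi(w)\in W$. Otherwise $\pi(w)\ne0$ and $M(\pi(w))=\{y\}$. By (8), $y$ lies in the carrier of $\pi(w)$. For small $\varepsilon>0$, the point $\pi(w)-\varepsilon y$ stays in this carrier and still has $y$ as its maximizer. This contradicts the definition of $\lambda(w)$.

Next, $\pi(w)$ does not depend on the choice of $\sigma$ and $y$. Clearly $\pi(0)=0$. If $M(w)$ contains some $y'\ne y$, then
$$\langle w-\lambda y,\,y-y'\rangle=-\lambda(1-\langle y,y'\rangle)<0\quad\text{for }\lambda>0,$$
so $\pi(w)=w$. In the remaining case, $y$ is determined by $w$ and lies in the carrier $\tau$ of $w$. The line $w+\mathbb Ry\subset\operatorname{span}\tau$ then meets $V(\sigma,\{y\})$ and $V(\tau,\{y\})$ in the same set.

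We have obtained a conewise linear map $\pi:|\Sigma|\to W$ with $\pi(\sigma)\subset\sigma\cap W$. The form $\langle w,w\rangle-\langle w,y\rangle^2$ is invariant under translation along $y$, whence
$$Q(w)=g(w)^2+Q'(\pi(w)).$$

*Step 4: induction.* Let $F'_i$ be the functions provided by the induction hypothesis for $\Sigma'$ and $Q'$. Put $F_1:=g$ and $F_{i+1}:=F'_i\circ\pi$. The last identity gives the first part of (7). If $\dim\sigma<i+1$, then by (9) the set $\sigma\cap W$ is covered by cones of $\Sigma'$ of dimension less than $i$. Hence $F_{i+1}=0$ on $\sigma$. □

For a pointed fan in the Euclidean plane, one may take $(F_1,F_2)$ to be the map that folds each sector along its bisector and sends all rays of the fan to the first coordinate axis.

### 4.3. A folding that separates the cones of a fan

**Proposition 1**
Let $\Sigma$ be a pointed fan in $\mathbb R^s$ with $\dim\Sigma\le r$, where $r,s\ge1$. There is a conewise linear map $f=(f_1,\dots,f_r):|\Sigma|\to\mathbb R^r$ with the following properties.

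(i) $|f(w)|=|w|$, and $f_1(w)>0$ for $w\neq0$.

(ii) $f(w)^\top f(w')\ge w^\top w'$ for all $w,w'\in|\Sigma|$.

(iii) If equality holds in (ii) for all pairs from $w_1,\dots,w_l\in|\Sigma|$, then these vectors lie in one cone of $\Sigma$, and $f(\sum_i w_i)=\sum_i f(w_i)$.

*Proof.* *Step 1: separating hyperplanes.* We first find $h_1,\dots,h_N\in\mathbb R^s$ with the following property:

(∗) if $w_1,\dots,w_l\in|\Sigma|$ and $(h_j^\top w_i)(h_j^\top w_{i'})\ge0$ for all $i,i',j$, then $w_1,\dots,w_l$ lie in one cone of $\Sigma$.

Apply (F) to the cones of $\Sigma$, and take a barycentric subdivision of the resulting fan $\Delta$. A maximal cone $\gamma$ of this subdivision is generated by relative interior points of a chain $\delta_1\subset\dots\subset\delta_s$ of cones of $\Delta$. Each nonzero point of $\gamma$ lies in some $\operatorname{ri}\delta_i$. If $\operatorname{ri}\delta_i$ meets a cone of $\Sigma$, then $\delta_i$ is contained in that cone. Taking the largest such $i$, if there is one, we see that $\gamma\cap|\Sigma|$ lies in one cone of $\Sigma$.

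Let $h_1,\dots,h_N$ be the facet normals of all the cones $\gamma$. Given vectors as in (∗), choose $\gamma$ containing their sum. For each $j$, the numbers $h_j^\top w_i$ have a common weak sign, so they all vanish if their sum does. Hence each $w_i$ satisfies the inequalities defining $\gamma$. This proves (∗).

*Step 2: a map into a larger space.* Rescale the vectors $h_j$ so that $I-\sum_jh_jh_j^\top$ is positive definite, and let $H$ be its square root. With $m:=N+s$, define
$$\Phi(w):=\big(|h_1^\top w|,\dots,|h_N^\top w|,\ Hw\big)\in\mathbb R^m .$$
This map is conewise linear, and
$$\Phi(w)^\top\Phi(w')-w^\top w'=\sum_{j=1}^N\Big(\big|(h_j^\top w)(h_j^\top w')\big|-(h_j^\top w)(h_j^\top w')\Big)\ge0. \tag{10}$$
In particular, $|\Phi(w)|=|w|$.

*Step 3: folding the larger space.* The set $\Phi(|\Sigma|)$ is a finite union of polyhedral convex cones of dimension at most $r$. Apply (F) to these cones, and apply Lemma 3 to the resulting fan with the metric $Q(a)=|a|^2$. We obtain a conewise linear map $F=(F_1,F_2,\dots)$, with finitely many nonzero components, defined on all of $\mathbb R^m$. It preserves the norm, and $F_i=0$ on $\Phi(|\Sigma|)$ for $i>r$.

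On each cone where $F$ is linear, it is an isometry. Every segment in $\mathbb R^m$ splits into finitely many pieces lying in such cones, so $|F(a)-F(a')|\le|a-a'|$. As $F$ preserves the norm, this means that
$$F(a)^\top F(a')\ge a^\top a'\qquad\forall a,a'\in\mathbb R^m. \tag{11}$$
Put $f:=(F_1,\dots,F_r)\circ\Phi$. Then (i) holds, and (ii) follows from (10) and (11).

Under the assumption of (iii), equality holds in (10) for all pairs. By (∗), the vectors $w_i$ lie in one cone of $\Sigma$. Put $w:=\sum_i w_i\in|\Sigma|$ and $u:=\sum_i f(w_i)$. The assumed equalities give $|u|=|w|=|f(w)|$, and (ii) gives $f(w)^\top u\ge|w|^2$. Hence $|f(w)-u|^2\le0$. □

## 5. The proofs of Theorems 1 and 2

### 5.1. The proof of Theorem 1

*Necessity (a).* Write $Z:=Z(K,D)$, and let $t=(u,w,z)$ and $t'=(u',w',z')$ belong to $Z$. Since $t+t'\in K$, we have $t^\top Dt'\ge0$. Therefore
$$|u-u'|^2-|w-w'|^2=(t-t')^\top D(t-t')=-2t^\top Dt'\le0 .$$
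Thus $u$ is determined by $w$ on $Z$, and $\operatorname{pr}$ is injective on $Z$.

By Lemma 1, $Z$ is a finite union of polyhedral convex cones $Z_i$. Let $B_i$ be the projection of $Z_i$ to $\mathbb R^s$. The form vanishes on $\operatorname{span}Z_i$, so $|u|=|w|$ on this subspace. Hence $u=L_iw$ there, where $L_i:\operatorname{span}B_i\to\mathbb R^r$ is a linear isometry. In particular, $\dim B_i\le r$.

By (F), there is a pointed fan $\Sigma$ with $|\Sigma|=\bigcup_iB_i$, each cone of which lies in some $B_i$. Then $\dim\Sigma\le r$. For a cone $\sigma\subset B_i$ of $\Sigma$, we have
$$\{(u,w,z)\in Z:\ w\in\sigma\}=\{(u,w,z)\in K:\ w\in\sigma,\ u=L_iw\}.$$
The inclusion $\subset$ holds because $w$ determines $u$, and the inclusion $\supset$ holds because $L_i$ is an isometry. The right-hand side is a polyhedral convex cone projecting onto $\sigma$. Hence $\operatorname{pr}Z$ is fibered over $\Sigma$.

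*Sufficiency (b).* Let $C$ be fibered over $\Sigma$. If $|\Sigma|=\{0\}$, take $K:=\{0\}\times C$. Otherwise $r,s\ge1$, and we take $f$ from Proposition 1. The set
$$G:=\{(f(w),w,z):\ (w,z)\in C\}$$
is a finite union of polyhedral convex cones. Hence the set $K$ of finite sums of its elements is a polyhedral convex cone. For a sum $t=\sum_i(f(w_i),w_i,z_i)$ of elements of $G$, property (ii) gives
$$t^\top Dt=\sum_{i,j}\big(f(w_i)^\top f(w_j)-w_i^\top w_j\big)\ge0 .$$
Thus $D\in\mathcal C^K$, and $G\subset Z(K,D)$ by (i).

If $t^\top Dt=0$, every term of the double sum vanishes. By (iii), all $w_i$ lie in one cone $\sigma$, and $\sum_if(w_i)=f(\sum_iw_i)$. Since $C_\sigma$ is a convex cone, it contains $\sum_i(w_i,z_i)$. Hence $t\in G$. This proves that $Z(K,D)=G$ and $\operatorname{pr}Z(K,D)=C$.

Finally, by (i), the first coordinate of $u$ is nonnegative on $K$ and vanishes only on $\{0\}\times C_0$. Therefore $K$ is pointed if $C_0$ is. □

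### 5.2. The proof of Theorem 2

**(a)** Here $k=0$. By Theorem 1 and (2), the sets $\operatorname{lk}Z(K,D)$ are, up to PL homeomorphism, the sets $\operatorname{lk}|\Sigma|$ for pointed fans $\Sigma$ in $\mathbb R^s$ with $\dim\Sigma\le r$. These are exactly the compact polyhedra of dimension at most $r-1$ contained in $\mathbb S^{s-1}$. Since $C_0=\{0\}$, the cone $K$ can be chosen pointed. The last assertion follows from Lemma 1.

**(b)** By Lemma 1 and Theorem 1, $P\cong\operatorname{lk}C$, where $C$ is fibered over a pointed fan $\Sigma$ in $\mathbb R^s$ with $\dim\Sigma\le r$, and $p=r+s+k$.

Suppose that $C_0$ contains a line $L$ through the origin. Then $K\supset\{0\}\times C_0$ is not pointed. Also, every $C_\sigma$ contains $L$, so $C=L+(C\cap L^\perp)$ and $P$ is a suspension. This contradicts the hypothesis. Hence $C_0$ is pointed. Since $\Sigma$ is pointed, so is every $C_\sigma$.

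Let us show that the projection $(w,z)\mapsto w$ is injective on $C$. Otherwise, for some inclusion-maximal $\sigma\in\Sigma$, the span of $C_\sigma$ contains a vector $(0,z_0)\ne0$.

If $\dim C_\sigma=1$, then $\sigma=\{0\}$. By maximality, $C=C_0$ is a ray and $P$ is a point, which is excluded.

Let $\dim C_\sigma\ge2$, and take a point of $C_\sigma$ with $w\in\operatorname{ri}\sigma$. As $C_\sigma$ contains no line, moving this point in one of the directions $\pm(0,z_0)$ brings it to a facet $\Gamma$ of $C_\sigma$. The points of $\Gamma$ with $w\in\operatorname{ri}\sigma$ thus form a nonempty relatively open subset of $\Gamma$. This subset contains a point $\xi\in\operatorname{ri}\Gamma$, and $\xi\neq0$ because $\Gamma$ is pointed and nonzero.

Since $\sigma$ is maximal, $C$ coincides with $C_\sigma$ near $\xi$. There it is a half-space of $\operatorname{span}C_\sigma$ with $\xi$ on its bounding hyperplane. Hence $\xi/\|\xi\|_\infty$ is a boundary point of $\operatorname{lk}C$, which is also excluded.

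The projection is therefore injective, and $P\cong\operatorname{lk}|\Sigma|\subset\mathbb S^{s-1}$. This gives $\dim P\le r-1$ and $e(P)\le s-1$, so $\nu(P)\le r+s\le p$.

**(c)** All the stated homotopy types occur by (a). Conversely, let $K$ be pointed and write $T_{im}\cong\operatorname{lk}C$ as above. The cones $C_\sigma$ are pointed, and $C_\sigma\cap C_\tau=C_{\sigma\cap\tau}$. Thus the polyhedra $\operatorname{lk}C_\sigma$ cover $\operatorname{lk}C$, and all their nonempty intersections are contractible. By the nerve theorem [2, Theorem 10.6], $\operatorname{lk}C$ is homotopy equivalent to the nerve of this cover.

If $C_0\ne\{0\}$, the nerve is a simplex. We take $P'$ to be a point, for which $\nu(P')=2\le p$.

If $C_0=\{0\}$, then $C_\sigma\ne\{0\}$ iff $\sigma\ne\{0\}$. The nerve is then also the nerve of the cover of $P':=\operatorname{lk}|\Sigma|$ by the sets $\operatorname{lk}\sigma$. Hence $T_{im}$ is homotopy equivalent to $P'$, and $\nu(P')\le r+s\le p$. □

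## 6. Graphs, manifolds and solution sets of quadratic programs

Graphs are regarded here as compact polyhedra, so subdividing an edge does not change a graph. We use the following classical facts.

- Every compact $d$-dimensional polyhedron PL embeds in $\mathbb S^{2d+1}$, by general position.
- The $d$-skeleton of the $(2d+2)$-simplex does not embed in $\mathbb S^{2d}$ (van Kampen and Flores, see [7, Chapter 5]).
- A closed connected surface $P$ other than the sphere has $e(P)=3$ if it is orientable, and $e(P)=4$ otherwise.
- No algorithm decides whether a given triangulated closed connected PL 5-manifold is PL homeomorphic to $\mathbb S^5$ (Novikov, see [14]).

**Corollary 1**
Let $K$ range over all polyhedral convex cones, pointed or not.

(i) A nonempty finite graph occurs in $\mathbb R^5$ iff it is planar. Every such graph occurs in $\mathbb R^6$.

(ii) Every compact polyhedron of dimension $d\ge0$ occurs in $\mathbb R^{3d+3}$, and some such polyhedron does not occur in $\mathbb R^{3d+2}$.

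(iii) A closed connected PL manifold $P$ of positive dimension that is not a PL sphere occurs in $\mathbb R^p$ iff $p\ge\nu(P)$. For surfaces other than the sphere, the least $p$ is $7$ in the orientable case and $8$ otherwise.

(iv) No algorithm decides whether the polyhedron of a given finite simplicial complex occurs in $\mathbb R^{12}$.

*Proof.* All the existence statements follow from Theorem 2(a).

(i) Let a graph be PL homeomorphic to $\operatorname{lk}C$, with $C$ as in Theorem 1 and $r+s+k=5$. If $r\ge2$, then $s+k\le3$, and the graph embeds in $\mathbb S^2$.

Let $r\le1$. If $|\Sigma|=\{0\}$, then $C$ is a convex cone of dimension at most two, and $\operatorname{lk}C$ is planar. Otherwise $C$ is the union of the cones $C_\sigma$ over the rays $\sigma$ of $\Sigma$. They have dimension at most two and meet pairwise in $C_0$, which is a proper face of each of them. Hence $C_0$ is $\{0\}$, a ray, or a line. Accordingly, the graph consists of disjoint points and arcs, of arcs sharing one endpoint, or of arcs sharing both endpoints. In each case it is planar.

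(ii) Let $P$ be the $d$-skeleton of the $(2d+2)$-simplex. It has more than one point, has no boundary points, and satisfies $e(P)=2d+1$. It is not a suspension, since the suspension of a $(d-1)$-dimensional polyhedron embeds in $\mathbb S^{2d}$. Apply Theorem 2(b).

(iii) If a closed PL manifold is the suspension of $P'$, then $P'$ is the link of a point and hence a PL sphere. The manifold is then a PL sphere too. Therefore Theorem 2(b) applies to $P$.

(iv) The sphere $\mathbb S^5$ occurs in $\mathbb R^{12}$. Any other closed connected PL 5-manifold has $e\ge6$, because an embedding in $\mathbb S^5$ would be onto. By (iii), it does not occur in $\mathbb R^{12}$. Now apply Novikov's theorem, as is done for embeddability problems in [8]. □

Finally, consider the quadratic program
$$\text{minimize }\varphi(y)\quad\text{subject to } y\in\Omega, \tag{12}$$
where $\Omega\subset\mathbb R^m$ is a nonempty polytope and $\varphi$ is a polynomial of degree at most two, not necessarily convex.

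**Corollary 2**
A nonempty compact polyhedron $P$ is PL homeomorphic to the set of global minimizers of some problem (12) whenever
$$m\ge\dim P+e(P)+1.$$
If $P$ has more than one point and no boundary points, this inequality is also necessary. A nonempty finite graph is PL homeomorphic to such a set with $m=4$ iff it is planar.

*Proof.* Let $K\subset\mathbb R^{m+1}$ be the cone generated by $\{1\}\times\Omega$, and let $D$ be the matrix of the quadratic homogenization of $\varphi-\min_\Omega\varphi$. Then $K$ is pointed, $D\in\mathcal C^K$, and the set of minimizers is PL homeomorphic to $\operatorname{lk}Z(K,D)$.

Conversely, in suitable linear coordinates, every nonzero pointed polyhedral convex cone is generated by such a set $\{1\}\times\Omega$. Restricting a form $D\in\mathcal C^K$ with $Z(K,D)\neq\{0\}$ to this set gives a problem (12) with optimal value zero. Hence the sets of minimizers are exactly the nonempty polyhedra occurring in $\mathbb R^{m+1}$ with a pointed cone. Apply Theorem 2 and Corollary 1(i). □

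For example, the least number of variables for which the minimizers of (12) can form a $d$-sphere is $2d+1$. For a torus it is six, and for a Klein bottle it is seven.

## 7. Conclusions

We have proved a converse, in every fixed dimension, to the structure lemma of [4] for immobile index sets. The main points are the following.

- Theorem 1 describes exactly the projected zero sets, over all polyhedral convex cones, of a quadratic form with any given inertia. For nonsingular forms, the only topological restrictions are the dimension and the embedding dimension.
- If $P$ has more than one point, has no boundary points and is not a suspension, the least matrix order at which it occurs is $\dim P+e(P)+2$. For arbitrary nonempty $P$, this number is an upper bound.
- The complexity of $P$ is carried by the facets of $K$. Lemma 2 uses compactness, so we obtain no explicit bound on their number.
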